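# Exact Convergence Rates of the Relaxed Adaptive Lasso in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxed adaptive lasso corrects the lasso twice, by reweighting and by refitting. This article determines the worst-case value of each correction. Consider a Gaussian linear model with a well-conditioned covariance matrix and $q$ nonzero coefficients, each of size at least $A\sigma\sqrt{\log p/n}$, where $A\ge1$. For fixed $k$, known $\sigma$ and $n\gtrsim q\log p$, we show that $k$ reweighted lasso fits with randomly drawn penalties have loss $O_p\{(\sigma^2q/n)(1+A^{-\nu}\log p)\}$. The exponent is $\nu=3k-3$ without relaxation and $\nu=3k-2$ with it. The lasso, relaxed lasso, adaptive lasso and relaxed adaptive lasso thus have exponents $0,1,3,4$. These rates are exact when $p$ is superpolynomial in $n$ and $\log^3p\le q\le n/\log^2p$. The lower bound covers rules that give all previously unselected variables a common, maximal penalty. It allows data-dependent weights on the other variables, penalties as small as $\sigma e^{-n}$, and an oracle choice among polynomially many rules.

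**Keywords:** relaxed lasso; adaptive lasso; multi-stage convex relaxation; oracle rate; lower bound

## 1. Introduction

When a regression has many more variables than observations, a first lasso fit is often followed by reweighting, refitting, or both. It is natural to ask how much each step gains, and whether one makes the other unnecessary.

The lasso of Tibshirani [1] estimates a model with $q$ relevant variables with squared error of order $\sigma^2q\log p/n$ [2]. An oracle that knows these variables achieves $\sigma^2q/n$. To reduce the bias behind this gap, Zou [3] weighted the penalty by a pilot estimate, and Meinshausen [4] weakened the shrinkage after selection. Hastie et al. [5] found the second device effective across many signal-to-noise ratios.

Zhang, Zhao, Lu and Xu [6] combined the two devices in the relaxed adaptive lasso. For independent predictors and fixed coefficients they give the rate $O_p(n^{-1})$, which is also the rate of the relaxed lasso. That setting therefore cannot show whether the combination gains anything. They also identify $p\gg n$ as a remaining difficulty.

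For correlated predictors, the known guarantees depend on a lower bound $a$ for the nonzero coefficients. Put

$$\lambda_*=\sigma\sqrt{\log p/n},\qquad A=a/\lambda_*.$$

Belloni and Chernozhukov [7] showed that least squares after the lasso retains the lasso rate, and improves it when selection is nearly perfect. Van de Geer et al. [8] compared the adaptive and thresholded lasso under restricted eigenvalues. For iterated reweighting [9,10], Fan et al. [11] obtained the oracle property from a lasso pilot when $A\gtrsim\sqrt q$. The recursion of T. Zhang [12,13] gains a factor of order $A^{-2}$ in squared error per stage. Fan et al. [14] reached the oracle rate at a sufficiently large constant $A$ in order $\log\log p$ stages. Bellec [15] proved lower bounds for the bias of a single convex fit.

In this paper we find the exact worst-case rate for every fixed number $k$ of stages, under Gaussian designs and in the regime of Assumption 3 below. It is

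$$\rho_\nu=\frac{\sigma^2q}{n}\left(1+\frac{\log p}{A^\nu}\right),\qquad 
\nu=\begin{cases}3k-3&\text{without relaxation},\\3k-2&\text{with relaxation}.\end{cases}\tag{1}$$

Each reweighting therefore gains $A^{-3}$, and relaxation gains a further $A^{-1}$. With two stages, a gain of $A^{-2}$ gives the oracle rate for $A\gtrsim(\log p)^{1/2}$. We show that $A\gtrsim(\log p)^{1/4}$ is sufficient for the relaxed adaptive lasso, and necessary for the procedures of Section 2.1. The lower bound does not require the penalties to dominate the noise, so it also covers pilots that nearly interpolate the data.

The upper bound averages along the solution path. It uses the representation of the refit as a linear extrapolation of that path [4]. Mikkelsen and Hansen [16] proved a related differential identity for degrees of freedom. Our preliminary sparsity estimates follow [2,17].

The lower bound combines the quotient property of Gaussian matrices [18] with a conditioning argument related to those for the debiased lasso [19]. Building an instance that reveals one layer per iteration is a classical idea in optimization [20].

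Section 2 gives the definitions, the algorithm and the results. Section 3 compares the estimators and explains the exponents. Section 4 concludes. The proofs are in Appendices A–F.

## 2. Relaxed Adaptive Lasso and Exact Rates

### 2.1. Definition

After dividing the data by $\sqrt n$, we write the model as

$$Y=X\beta+\varepsilon .$$

The $n$ rows of $X$ are independent $N(0,\Sigma/n)$ vectors in $\mathbb R^p$, and $\varepsilon\sim N(0,\sigma^2I/n)$ is independent of $X$. The columns of $X$ are $X_j$, and $S=\operatorname{supp}\beta$. As in [4,6], the loss is the excess prediction error

$$L(b)=(b-\beta)^T\Sigma(b-\beta).$$

**Definition 1.** *A $k$-stage rule computes, for $t=1,\dots,k$,*

$$b^t\in\arg\min_b\ \frac12\|Y-Xb\|^2+\lambda_t\sum_{j=1}^p\omega_j^t|b_j|.\tag{2}$$

*Put $T_0=\emptyset$ and $T_t=T_{t-1}\cup\operatorname{supp}b^t$. The penalty and weights satisfy*

$$\lambda_t\ge\sigma e^{-n},\qquad 0\le\omega_j^t\le1,\qquad \omega_j^t=1\ \text{ for }j\notin T_{t-1}.$$

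*Otherwise they are arbitrary measurable functions of $Y$, the earlier estimates, the columns $X_{T_{t-1}}$, and randomness independent of the data.*

If (2) has several minimizers, we take one with the smallest support, breaking ties lexicographically. Its active columns are linearly independent. It is therefore determined by its support and has at most $n$ nonzero entries.

**Definition 2.** *The unrelaxed estimator of a rule is $b^k$. A relaxed estimator is any estimator supported in $T_k$. A menu is a finite list of rules, each with an estimator, specified independently of the data.*

The relaxation in [4,6] solves (2) again on $\operatorname{supp}b^k$, with the penalty multiplied by $\phi\in[0,1]$. It is covered for each $\phi$. Definition 1 also permits relaxed or thresholded pilots and discontinuous weights. A grid of tuning parameters is a menu, so a lower bound for the best member of a menu applies to cross-validation over that grid.

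For a solution $b$ of (2), write $r=Y-Xb$ and $z=X^Tr/\lambda_t$. The optimality conditions are

$$|z_j|\le\omega_j^t,\qquad z_j=\omega_j^t\operatorname{sgn}(b_j)\quad\text{if }b_j\ne0.\tag{3}$$

### 2.2. Algorithm

Let $\lambda_0=C_0\lambda_*$, and define the truncated adaptive weight

$$w(x)=\min\{1,(\lambda_0/|x|)^\gamma\},\qquad w(0)=1.$$

**Algorithm 1. The relaxed adaptive lasso with random penalties.**

**Step (1).** Draw $\lambda_1,\dots,\lambda_k$ independently and uniformly from $[\lambda_0,2\lambda_0]$. Set $b^0=0$.

**Step (2).** For $t=1,\dots,k$, solve (2) with $\omega_j^t=w(b_j^{t-1})$.

**Step (3).** Output $\bar b^k$, the least squares fit on $\operatorname{supp}b^k$.

The cost is $k$ lasso fits and one least squares fit. The estimators $b^1,\bar b^1,b^2,\bar b^2$ are the lasso, relaxed lasso, adaptive lasso and relaxed adaptive lasso, with $\phi=0$ in the relaxed versions.

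### 2.3. Asymptotic Results

The numbers $k\ge1$, $K\ge2$ and $\gamma$ are fixed. Constants $c,C>0$ may depend on them and on $C_0$.

**Assumption 1.** *The eigenvalues of $\Sigma$ lie in $[K^{-1},K]$. Also $|S|=q\ge1$ and $|\beta_j|\ge a=A\lambda_*$ on $S$, with $A\ge1$.*

No irrepresentable condition is imposed. The next assumption is used for the upper bound.

**Assumption 2.** *We have $\gamma\ge\max\{1,3(k-1)/2\}$ and $n\ge C_1q\log p$. The constants $C_0,C_1$ are sufficiently large in terms of $K,k,\gamma$.*

The last assumption is used for the lower bound.

**Assumption 3.** *As $n\to\infty$,*

$$\log n=o(\log p),\qquad \log^3p\le q\le n/\log^2p,$$

*and the menu has at most $p^{1/4000}$ members.*

This permits $\log p\asymp n^\xi$ with $0<\xi<1/5$, and menus of any size polynomial in $n$.

In the lemmas and proofs we rescale so that $\sigma=1$. Let $W_t=\sum_{j\in S}(\omega_j^t)^2$. Let $V_t$ be the norm of the projection of $\varepsilon$ onto the columns indexed by $S\cup T_t$.

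**Lemma 1.** *Under Assumptions 1 and 2, there is an event $\mathcal E$, determined by $(X,\varepsilon)$, with $P(\mathcal E)\ge1-C/p$ and the following properties. On $\mathcal E$, for all penalties in $[\lambda_0,2\lambda_0]$ and all $t\le k$, the minimizer $b^t$ in Algorithm 1 is unique, $\|Xv\|\ge c\|v\|$ for $v$ supported in $S\cup T_t$, and*

$$\|b^t-\beta\|^2\le C(\lambda_0^2W_t+V_t^2).\tag{4}$$

*For each fixed choice of these penalties, $E[V_t^2\mathbf 1_{\mathcal E}]\le Cq/n$.*

The selected variables thus contribute no factor $\log p$ to the noise term. The next lemma controls the bias.

**Lemma 2.** *On $\mathcal E$, fix $\lambda_1,\dots,\lambda_{t-1}$. Let $b(\lambda)$ and $\bar b(\lambda)$ be the stage-$t$ solution and its refit when $\lambda_t=\lambda$. Put $\Delta=\|b(2\lambda_0)-\beta\|^2$, and let $\operatorname{av}$ denote the average over $[\lambda_0,2\lambda_0]$. Then*

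$$\operatorname{av}\|\bar b-\beta\|^2\le C\left(A^{-1}\Delta+\operatorname{av}V_t^2\right),\tag{5}$$

$$\lambda_0^2\operatorname{av}\sum_{j\in S}w(b_j)^2\le C\left(A^{-3}\Delta+\operatorname{av}V_t^2+q\lambda_0^2A^{-2\gamma}\right).\tag{6}$$

For the lower bound we need information about (2) that remains valid when the fit nearly interpolates.

**Lemma 3.** *Let Assumption 3 hold. Suppose that the predictors outside $S$ are independent of each other and of those in $S$. Suppose also that $\Omega=\Sigma^{-1}$ has unit diagonal and eigenvalues in $[1/2,3/2]$. Fix a set $\mathcal V$ of at most $q$ vectors supported in $S$ and orthogonal to $\beta$. With probability tending to one, uniformly in these choices, the following hold at every stage $t\le k$ of every rule in the menu.*

*(a) $\|r\|\le4\lambda_t/\lambda_*$.*

*(b) Let $v\in\mathcal V$ have support $D$ disjoint from $T_{t-1}$, and put $\tau^2=v^T\Omega v$. Then*

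$$|v^T\Omega z|\le\tau\left(\frac18+\frac{2\|X_D(b-\beta)_D\|}{\lambda_t}\right).$$

*If $b_D=0$, then also $|v^T\Omega z|\le\tau/8$.*

*(c) Suppose $\|\beta\|^2\le9q$. For $j\in S\setminus T_{t-1}$ with $|\beta_j|\le1$, put*

$$\xi_j=(\Omega z)_j-\beta_j\,\varepsilon^Tr/\lambda_t.$$

*Then $b_j\ge0$ implies $\xi_j\le1/4$, and $b_j\le0$ implies $\xi_j\ge-1/4$.*

By (c), a variable that has not yet been selected behaves approximately as in a noiseless lasso. By (a), the effective penalty of that lasso is at least of order $\lambda_*$, however small $\lambda_t$ is.

**Lemma 4.** *Let Assumption 3 hold, with $1\le d\le k$ and $1\le A\le\log p$. There is a block of $N\le CA^{3d}$ variables with the following properties. Its coefficients lie in $[a,2\cdot8^da]$, and its precision matrix has unit diagonal and eigenvalues in $[1/2,3/2]$. Suppose a model as in Lemma 3, with $\|\beta\|^2\le9q$, contains copies of this block that are independent of each other and of the remaining predictors. Then, with probability tending to one, for every rule in the menu, every copy contains a pair $i,j\notin T_d$ with*

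$$(\beta_i,\beta_j)=(a,2a),\qquad \Omega(2e_i-e_j)=2e_i-e_j.\tag{7}$$

We can now state the main results.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $x>0$,*

$$P\{L(b^k)>x\rho_{3k-3}\}\le \frac Cx+\frac Cp,\qquad 
P\{L(\bar b^k)>x\rho_{3k-2}\}\le \frac Cx+\frac Cp.$$

**Theorem 2.** *Under Assumption 3, there is $c>0$, depending only on $k$, such that the following hold for every sequence $A=A_n\ge1$.*

*(i) For every menu of relaxed $k$-stage estimators, there is a model satisfying Assumption 1 for which*

$$P\left\{\min_{\hat\beta\in\text{menu}}L(\hat\beta)\ge c\rho_{3k-2}\right\}\to1.$$

*(ii) For every menu of unrelaxed $k$-stage estimators, the same statement holds with $\rho_{3k-3}$.*

In the worst case, one random draw of the penalties is therefore as good, in order, as oracle tuning over a menu. The following corollary is immediate from the two theorems and (1).

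**Corollary 1.** *Under Assumption 3, the rate $O_p(\sigma^2q/n)$ is attainable by a relaxed $k$-stage estimator, uniformly over Assumption 1, if and only if $A\gtrsim(\log p)^{1/(3k-2)}$. For unrelaxed estimators with $k\ge2$, the condition is $A\gtrsim(\log p)^{1/(3k-3)}$.*

## 3. Comparison of the Estimators

### 3.1. Summary of Results

Table 1 lists the cases $k=1,2$.

**Table 1.** Exact worst-case rates under Assumptions 1 and 3.

| Estimator | Loss divided by $\sigma^2q/n$ | Order of $a\sqrt n/\sigma$ needed for the oracle rate |
|---|---|---|
| Lasso | $\log p$ | never attained |
| Relaxed lasso | $1+A^{-1}\log p$ | $(\log p)^{3/2}$ |
| Adaptive lasso | $1+A^{-3}\log p$ | $(\log p)^{5/6}$ |
| Relaxed adaptive lasso | $1+A^{-4}\log p$ | $(\log p)^{3/4}$ |

If $A\to\infty$ and $A^3=o(\log p)$, the four rates are all different. The combination proposed in [6], with a lasso pilot and truncated weights, is then strictly faster than both of its components.

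The truncation matters. With the weights $1/|b_j^1|^\gamma$, the final estimator is supported in $T_1$. Theorem 2(i) with $k=1$ then shows that its worst-case rate is no better than that of the relaxed lasso.

### 3.2. An Example

The following noiseless calculation explains the exponents and is not used in the proofs. The population lasso satisfies $b=\beta-\lambda\Omega z$. Take $m=4\ell^2$ variables with large positive coefficients and one further variable with coefficient $a$. Let $\Omega$ equal the identity, except for entries $\ell/m$ between the last variable and each of the others. Its eigenvalues lie in $[1/2,3/2]$.

The last variable is missed exactly when $|a-\ell\lambda|\le\lambda$. Hiding one variable at a given penalty of order $\lambda_*$ therefore takes about $A^2$ other variables. It stays hidden only over a relative range $1/A$ of penalties, so hiding some variable at every such penalty takes about $A^3$ variables. Hence about $q/A^3$ variables can be missed. Each costs $A^2\lambda_*^2$ in a refit, but only $\lambda_*^2$ if the next stage finds it.

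## 4. Conclusions

For well-conditioned Gaussian designs in the regime of Assumption 3, each reweighting reduces the worst-case bias term by $A^{-3}$, and a final relaxation reduces it by $A^{-1}$. Random penalties attain these gains. Within Definition 1, they cannot be improved by other weights, by nearly interpolating pilots, or by oracle selection from a menu.

The results concern fixed $k$, and Algorithm 1 uses the noise level. The lower bound treats finite menus. It does not cover ridge or marginal pilots, which assign different weights to variables that no lasso stage has selected.

## Appendix A. Proof of Lemma 1

**Proof.** Put $M=\lceil2(2^{13}K^2)^k\rceil$. We use Gordon's theorem [21]. If $Z$ is an $n\times p$ standard Gaussian matrix and $H$ is a subset of the unit sphere with Gaussian width $g(H)$, then

$$P\Big\{\sup_{u\in H}\big|\|Zu\|-\sqrt n\big|>g(H)+1+x\Big\}\le2e^{-x^2/2}.$$

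The unit vectors $\Sigma^{1/2}v$ with $\|v\|_1^2\le Mq\|v\|^2$ have width at most $K\sqrt{2Mq\log(2p)}$. Hence, with probability at least $1-C/p$,

$$\frac{\|v\|^2}{4K}\le\|Xv\|^2\le4K\|v\|^2\quad\text{whenever }\|v\|_1^2\le Mq\|v\|^2.\tag{A1}$$

Let $\mathcal E$ be the event that (A1) holds and $\|X^T\varepsilon\|_\infty\le\lambda_0/4$. A union bound gives $P(\mathcal E)\ge1-C/p$.

*Sparsity.* We show by induction that $|S\cup T_t|\le(2^{13}K^2)^tq$ on $\mathcal E$. Put $U=S\cup T_{t-1}$, and let $h=b-\beta$ for any minimizer $b$ at stage $t$. By (3),

$$\|Xh\|^2=\varepsilon^TXh-\lambda_tz^Th.\tag{A2}$$

Outside $U$ the weights equal one and $\beta$ vanishes, so

$$\|Xh\|^2+\tfrac34\lambda_t\|h\|_1\le2\lambda_t\|h_U\|_1.$$

Thus $\|h\|_1\le3\sqrt{|U|}\,\|h\|$, and (A1) gives $\|Xh\|^2\le64K\lambda_0^2|U|$.

Let $D_t=\{j:|X_j^Tr|\ge\lambda_0/2\}$. On this set $|X_j^TXh|\ge\lambda_0/4$. Any $D'\subset D_t$ with $|D'|\le Mq$ therefore satisfies

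$$|D'|\lambda_0^2/16\le4K\|Xh\|^2,\qquad\text{so}\qquad |D'|\le2^{12}K^2|U|\le Mq/2.$$

It follows that $|D_t|\le2^{12}K^2|U|$. Every minimizer is supported in $U\cup D_t$, which completes the induction. All minimizers have the same fit, so (A1) gives uniqueness.

Since $z_jh_j\ge0$ outside $S$, (A2) also gives

$$\|Xh\|^2\le V_t\|Xh\|+\lambda_t\sqrt{W_t}\,\|h\|.$$

Together with (A1), this proves (4).

*The noise term.* Fix the penalties and a design satisfying (A1). Take two noise vectors $\varepsilon,\tilde\varepsilon$ for which $\mathcal E$ holds, and let $u^t=b^t-\tilde b^t$ be the difference of the solutions. Subtract the optimality conditions and use monotonicity of the subdifferential:

$$\|Xu^t\|^2\le\|\varepsilon-\tilde\varepsilon\|\,\|Xu^t\|+\lambda_t\|\omega^t-\tilde\omega^t\|\,\|u^t\|.$$

Here $\lambda_t\|\omega^t-\tilde\omega^t\|\le2\gamma\|u^{t-1}\|$, and (A1) applies to $u^t$. By induction, each map $\varepsilon\mapsto X_j^T(Y-Xb^t)$ is Lipschitz on $\mathcal E$, with a constant depending only on $K,k,\gamma$.

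Extend these maps to $\mathbb R^n$ with the same constant, and let $\mu_{jt}$ be their means given $X$. Let $\mathcal E_1\subset\mathcal E$ be the event that all of them lie within $\lambda_0/4$ of their means. For large $C_0$, Gaussian concentration gives $P(\mathcal E\setminus\mathcal E_1\mid X)\le2kp^{-2}$. The set

$$T^*=S\cup\{j:\max_t|\mu_{jt}|\ge3\lambda_0/4\}$$

does not depend on $\varepsilon$. A variable entering for the first time has weight one, and hence $|X_j^Tr|\ge\lambda_0$. On $\mathcal E_1$ we therefore have

$$S\cup T_k\subset T^*\subset S\cup D_1\cup\dots\cup D_k.$$

Thus $|T^*|\le Cq$ unless $\mathcal E_1$ is empty, and $E[V_t^2\mathbf 1_{\mathcal E_1}\mid X]\le Cq/n$. On the rest of $\mathcal E$, (A1) gives $V_t^2\le Cq\lambda_0^2$. This contributes at most $Cq\lambda_0^2p^{-2}\le Cq/n$. □

## Appendix B. Proof of Lemma 2

**Proof.** The solution is unique and its active columns are independent. By (3), $b(\lambda)$ is continuous and affine on finitely many intervals of constant sign pattern. Inside each interval,

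$$\bar b=b-\lambda b'.\tag{A3}$$

Write $\bar h=\bar b-\beta$ and define

$$B(\lambda)=\sum_j(\omega_j^t|\beta_j|-\beta_jz_j)=\sum_j\omega_j^t|\beta_j|-\frac{(X\beta)^Tr(\lambda)}{\lambda}.$$

Each term of the first sum lies in $[0,2|\beta_j|]$ and vanishes if $b_j\beta_j>0$. If $j\in S$ and $b_j\beta_j\le0$, then $|\beta_j|\le(b_j-\beta_j)^2/a$. Hence $B\ge0$ and $B(2\lambda_0)\le2\Delta/a$.

By (A3), $\lambda^2B'=(X\beta)^T(Y-X\bar b)$. Since $X\bar b$ is orthogonal to $Y-X\bar b$,

$$\|X\bar h\|^2=\lambda^2B'+\varepsilon^TX\bar h\le\lambda^2B'+\tfrac12V_t^2+\tfrac12\|X\bar h\|^2.$$

Dividing by $\lambda^2$ and integrating gives

$$\operatorname{av}\|X\bar h\|^2\le16\lambda_0\Delta/a+4\operatorname{av}V_t^2.$$

With Lemma 1, this proves (5).

For (6), change the signs of columns so that $\beta_j\ge a$ on $S$. Put

$$f(x)=w(x)^2\mathbf 1\{|x|<a/2\},\qquad \Psi(\lambda)=\sum_{j\in S}\int_{b_j(\lambda)}^\infty f(x)\,dx.$$

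Each integral is at most $4\lambda_0$, because $\gamma\ge1$, and it vanishes when $b_j\ge a/2$. Therefore $\Psi\ge0$ and $\Psi(2\lambda_0)\le16\lambda_0\Delta/a^2$.

The function $\Psi$ is Lipschitz. By (A3), almost everywhere,

$$\lambda\Psi'=\sum_{j\in S}f(b_j)(\bar b_j-b_j)\ge\sum_{j\in S}f(b_j)\left(\frac a2-|\bar h_j|\right)\ge\frac a4\sum_{j\in S}f(b_j)-\frac{\|\bar h\|^2}{a}.$$

The last step uses $|\bar h_j|\le a/4+\bar h_j^2/a$ and $f\le1$. Dividing by $\lambda$ and integrating,

$$\operatorname{av}\sum_{j\in S}f(b_j)\le C\left(\frac{\lambda_0\Delta}{a^3}+\frac{\operatorname{av}\|\bar h\|^2}{a^2}\right).$$

Now use (5), $A\ge1$, and $w^2\le f+(2\lambda_0/a)^{2\gamma}$. □

## Appendix C. Proof of Lemma 3

**Proof.** Condition on any randomization in the menu.

*Part (a).* Let $\mathcal G$ be the event that, for every unit vector $u$, more than $kn$ indices $i\notin S$ satisfy $|X_i^Tu|\ge\lambda_*/4$. This event depends only on the columns outside $S$.

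With probability tending to one, all these columns have norm at most 2. Take a $\lambda_*/8$-net of the sphere with at most $\exp(Cn\log n)$ points. For a fixed net point $u$ and large $p$, each such column has probability at least $p^{-1/4}$ of satisfying $|X_i^Tu|\ge\lambda_*/2$. The probability that at most $kn$ of them do so is at most $\exp(-cp^{3/4})$. Hence $P(\mathcal G)\to1$.

At most $kn$ variables have been selected before any stage. On $\mathcal G$, some variable of weight one therefore satisfies $\lambda_*\|r\|/4\le|X_i^Tr|\le\lambda_t$. This proves (a).

*Removing columns.* Fix a rule, a stage $t$ and a set $D\subset S$. Run the rule with the coordinates in $D$ forced to zero. This run is a function of $(Y,X_{D^c})$. Let $\lambda$ and $\omega$ be its penalty and weights at stage $t$, and define

$$Q=\{u:|X_i^Tu|\le\lambda\omega_i\text{ for all }i\notin D\},\qquad F(y)=\max_{u\in Q}\left(y^Tu-\tfrac12\|u\|^2\right).$$

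The function $F$ is convex, and its gradient is the projection $\Pi$ onto $Q$. On $\mathcal G$, the set $Q$ lies in the ball of radius $R=4\lambda/\lambda_*$, so $F$ is $R$-Lipschitz.

Suppose $D\cap T_{t-1}=\emptyset$ in the actual run. By the tie-breaking convention, the two runs agree before stage $t$, and so they use the same $\lambda$ and $\omega$. A weighted lasso residual is the projection of the response onto the dual feasible set. The actual residual is therefore

$$r=\Pi(Y-X_Db_D).\tag{A4}$$

Let $y$ be a random vector, and let $\zeta\sim N(0,\tau^2I/n)$ be independent of $(Y,X_{D^c},y)$. Given these and on $\mathcal G$, the variable $\zeta^T\Pi(y)$ is centered normal with variance at most $16\tau^2\lambda^2/\log p$. Consequently,

$$P\{\mathcal G,\ |\zeta^T\Pi(y)|>\tau\lambda/8\}\le2p^{-1/2048}.\tag{A5}$$

We apply (A5) at most $Cqn^2$ times per rule, which is $p^{1/4000+o(1)}$ times in total. All the resulting bounds hold simultaneously with probability tending to one.

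*Part (b).* Take $\zeta=X\Omega v$. Since $v$ is supported in $D$ and $v^T\beta=0$, this vector is uncorrelated with $(Y,X_{D^c},X_D\beta_D)$, and hence independent of it. Also $\zeta^Tr=\lambda v^T\Omega z$.

Apply (A5) at $y=Y$ and at $y=Y-X_D\beta_D$. If $b_D=0$, the first application and (A4) give the claim. In general,

$$\|r-\Pi(Y-X_D\beta_D)\|\le\|X_D(b-\beta)_D\|.$$

With probability tending to one, $\|\zeta\|\le2\tau$ for all $v\in\mathcal V$. This proves (b).

*Part (c).* Take $D=\{j\}$ and

$$\zeta=X\Omega e_j-\beta_j\varepsilon,\qquad \tau^2=1+\beta_j^2\le2,\qquad \tilde X_j=X_j-\zeta/\tau^2.$$

Computing covariances shows that $\zeta$ is independent of $(Y,X_{D^c},\tilde X_j)$. Moreover, $\zeta^Tr=\lambda\xi_j$. With probability tending to one, $\|Y\|^2\le n$ and the norms of $X_j,\tilde X_j,\zeta$ are bounded by a constant for all such $j$. Comparing the objective with its value at zero gives $|b_j|\le n/\lambda$.

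For $x>0$, put

$$\varphi(x)=\frac{F(Y-x\tilde X_j)-F(Y-xX_j)}{x}.$$

Convexity of $F$ gives

$$\zeta^T\Pi(Y-xX_j)\le\tau^2\varphi(x)\le\zeta^T\Pi(Y-x\tilde X_j).\tag{A6}$$

Let $x_i=(\lambda/n)e^{i/n}$ for $0\le i\le4n^2$. The last point exceeds $n/\lambda$, because $\lambda\ge e^{-n}$. Apply (A5) at $Y$ and at all the points $Y\pm x_i\tilde X_j$. By (A6),

$$\tau^2\varphi(x_i)\le\sqrt2\lambda/8.$$

The numerator of $\varphi$ vanishes at zero and is $CR$-Lipschitz. Hence $\varphi$ varies by at most $CR/n=o(\lambda)$ on each interval $[x_i,x_{i+1}]$. For $0\le x\le x_0$, we have $\|\Pi(Y-xX_j)-\Pi(Y)\|\le C\lambda/n$. Thus, for large $n$,

$$\zeta^T\Pi(Y-xX_j)\le\lambda/4\qquad(0\le x\le n/\lambda).$$

Taking $x=b_j$ in (A4) proves the claim for $b_j\ge0$. For $x<0$ both inequalities in (A6) reverse, and the same argument proves the claim for $b_j\le0$. □

## Appendix D. Proof of Lemma 4

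**Proof.** *Construction.* Put $J=\lceil8^{d+1}A\rceil$. Take a rooted tree of depth $d$ in which each internal node $u$ has children $u\ell$, for $\ell=0,\dots,J$. Define $m_0=1$, $N_0=2$, and

$$m_i=9k^2J^3N_{i-1},\qquad N_i=2m_i+(J+1)N_{i-1}.$$

A node $u$ at height $i$ owns a set $P_u$ of $2m_u$ variables, where $m_u=m_i$. This set is divided into two equal halves. The subtree at $u$ owns a set $U_u$ of $N_i$ variables. In total there are $N=N_d\le CA^{3d}$ variables.

Let $v^u$ equal $2$ and $-1$ on the two halves of $P_u$, and zero elsewhere. Define $g^u$, supported in $U_u$, recursively. It equals $1$ and $2$ on the two halves of $P_u$, and $g^{u\ell}/8$ on $U_{u\ell}$. Every such vector is proportional to $(1,2)$ on the halves of every node, so every $v^u$ is orthogonal to every $g^{u'}$. On the block, set

$$\beta=8^da\,g^{\rm root},\qquad \Omega=I+\Gamma+\Gamma^T,\qquad 
\Gamma=\sum_{u\text{ internal}}\ \sum_{\ell=0}^J\frac{\ell}{8m_u}\,g^{u\ell}(v^u)^T.$$

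The term of $\Gamma$ belonging to a node of height $i$ has norm at most

$$\frac{\sqrt{4J^3N_{i-1}}\sqrt{5m_i}}{8m_i}\le\frac1{4k}.$$

Terms at the same height have disjoint rows and disjoint columns. Hence $\|\Gamma\|\le1/4$, and the eigenvalues of $\Omega$ lie in $[1/2,3/2]$. Its diagonal is one. At a leaf, $\Gamma v^u=\Gamma^Tv^u=0$, so every leaf pair satisfies (7).

For large $n$ all coefficients in the block are at most one, since $a^2\le\log^3p/n\to0$. Apply Lemma 3 with $\mathcal V$ consisting of the vectors $v^u$ of all copies. We also assume $\|\varepsilon\|\le2$, which holds with probability tending to one.

*Reduction to one number per node.* Fix a copy, a rule and a stage $t$. Define

$$\alpha_u=\frac{(v^u)^Tz}{m_u},\qquad \delta_u=\sum_{\ell=0}^J\frac{\ell}{8m_u}(g^{u\ell})^Tz,$$

with $\delta_u=0$ at leaves. Since $\|z\|_\infty\le1$,

$$|\alpha_u|\le3,\qquad|\delta_u|\le\frac1{36J}.$$

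Next put

$$\theta_{\rm root}=8^da\,\frac{\varepsilon^Tr}{\lambda_t},\qquad \theta_{u\ell}=\frac{\theta_u-\ell\alpha_u}{8}.$$

Lemma 3(a) gives $|\theta_{\rm root}|\le J$, and induction gives $|\theta_u|\le J$ at every node. Substituting the definition of $\Omega$, we obtain, for $j\in P_u$,

$$\xi_j=z_j+v_j^u\delta_u-\theta_ug_j^u.\tag{A7}$$

We also have

$$(v^u)^T\Omega z=m_u(\alpha_u+5\delta_u),\qquad (v^u)^T\Omega v^u=5m_u.\tag{A8}$$

Call $u$ *unseen* if $U_u\cap T_{t-1}=\emptyset$. All variables in an unseen subtree have weight one.

*Claim 1. If $u$ is unseen and $|\theta_u|\le1/4$, then $b^t$ vanishes on $U_u$.*

Suppose $b_j^t>0$ for some $j\in P_u$. Then $z_j=1$, and (A7) gives $\xi_j\ge1-1/18-1/2>1/4$. This contradicts Lemma 3(c). Negative values are excluded in the same way, so $b^t$ vanishes on $P_u$.

If $u$ is internal, Lemma 3(b) and (A8) now give

$$|\alpha_u|\le\frac18\sqrt{5/m_u}+5|\delta_u|\le\frac1J.$$

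Every child therefore has $|\theta_{u\ell}|\le(1/4+1)/8\le1/4$. The claim follows by induction on the height.

*Claim 2. Every unseen internal node $u$ has a child with $|\theta_{u\ell}|\le1/4$.*

If $|\theta_u|\le2$, take $\ell=0$. If $\theta_u>2$, then (A7) gives $\xi_j\le1+1/18-2<-1/4$ on $P_u$. Lemma 3(c) forces $b_j^t>0$ throughout $P_u$, so $\alpha_u=1$. Similarly, $\theta_u<-2$ implies $\alpha_u=-1$. In both cases take $\ell=\lfloor|\theta_u|\rfloor\le J$.

The root is unseen at stage 1. By the two claims, an internal node that is unseen at stage $t$ has a child whose subtree is disjoint from $T_t$. After $d$ stages, some leaf is therefore disjoint from $T_d$. □

## Appendix E. Proof of Theorem 1

**Proof.** Take expectations over the data and the penalties, and put

$$u_t=\lambda_0^2E[W_t\mathbf 1_{\mathcal E}]+q/n.$$

The quantity $W_t$ does not depend on $\lambda_t$. Lemma 1 applies at every value of that penalty, including $2\lambda_0$. Hence

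$$E[\|b^t-\beta\|^2\mathbf 1_{\mathcal E}]\le Cu_t,\qquad E[\Delta\mathbf 1_{\mathcal E}]\le Cu_t.$$

By (6),

$$u_{t+1}\le C\left(A^{-3}u_t+q/n+q\lambda_*^2A^{-2\gamma}\right).$$

Since $u_1\le Cq\lambda_*^2$ and $2\gamma\ge3(k-1)$, it follows that $u_k\le C\rho_{3k-3}$. By (5),

$$E[\|\bar b^k-\beta\|^2\mathbf 1_{\mathcal E}]\le C(u_k/A+q/n)\le C\rho_{3k-2}.$$

Finally, $L(b)\le K\|b-\beta\|^2$. Markov's inequality and $P(\mathcal E^c)\le C/p$ complete the proof. □

## Appendix F. Proof of Theorem 2

**Proof.** In case (i), put $d=k$ and $\nu=3k-2$. In case (ii), put $d=k-1$ and $\nu=3k-3$. For $d\ge1$ use the block of Lemma 4. For $d=0$ use a pair of independent standard variables with coefficients $(a,2a)$, so that $N=2$.

If $d\ge1$ and either $A>\log p$ or $2N>q$, then $A^\nu\ge c\log p$. In the second case this follows from $N\le CA^{3d}$, $q\ge\log^3p$ and $\nu\ge d$. Then $\rho_\nu\le Cq/n$, and we use no blocks. Otherwise we use $\lfloor q/(2N)\rfloor\ge cqA^{-3d}$ independent blocks.

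All other predictors are independent standard normal. A set $H$ of them, of size $q'\ge q/2$, carries the remaining nonzero coefficients, which will lie in $[a,a+2]$. Assumption 1 holds, and $L(b)\ge\frac23\|b-\beta\|^2$. When blocks with $d\ge1$ are used, $\|\beta\|^2\le9q$ for large $n$.

*The term $q/n$.* Give $\beta_H$ the prior $N((a+1)\mathbf 1,I/n)$. With probability tending to one, it lies in $[a,a+2]^{q'}$ and $\|X_H\|\le3$. On the latter event, the posterior is Gaussian with covariance at least $I/(10n)$.

By Anderson's inequality, a ball of given radius has the largest Gaussian measure when it is centered at the mean. Any estimator therefore satisfies

$$P\{\|\hat\beta_H-\beta_H\|^2\le cq'/n\mid X,Y\}\le P\{\chi^2_{q'}\le10cq'\}\le(10ec)^{q'/2}\le p^{-2}$$

for a small absolute constant $c$. Take a union bound over the menu and average over the prior. This yields a fixed $\beta_H\in[a,a+2]^{q'}$ for which every member has loss at least $cq/n$, with probability tending to one.

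It remains to prove the bound $cq\lambda_*^2A^{-\nu}$ when blocks are used. The arguments below hold uniformly in $\beta_H$.

*Case (i).* By Lemma 4, every block contains a variable outside $T_k$. Every relaxed estimator in the menu therefore has loss at least

$$ca^2qA^{-3k}=cq\lambda_*^2A^{-(3k-2)}.$$

*Case (ii).* Put $h=b^k-\beta$. Every block contains a leaf pair $D=\{i,j\}$ that is disjoint from $T_{k-1}$ and satisfies (7). This follows from Lemma 4, and is trivial when $k=1$. We apply Lemma 3 with $\mathcal V$ containing the vectors $v=2e_i-e_j$ of all leaf pairs.

First suppose $\lambda_k\ge\lambda_*/16$. If either coordinate of $b_D^k$ is nonpositive, then $\|h_D\|\ge a\ge\lambda_*$. Otherwise $z_i=z_j=1$, and (7) gives $v^T\Omega z=1$. Lemma 3(b) then implies

$$1\le\sqrt5\left(\frac18+\frac{2\|X_Dh_D\|}{\lambda_k}\right).$$

The column norms are bounded with probability tending to one, so again $\|h_D\|\ge c\lambda_*$. Summing over the blocks gives $L(b^k)\ge cq\lambda_*^2A^{-(3k-3)}$.

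Now suppose $\lambda_k<\lambda_*/16$. Lemma 3(a) gives $\|r\|\le1/4$. Since $\|\varepsilon\|\ge1/2$ with probability tending to one, $\|Xh\|\ge1/4$. The vector $h$ has at most $2n$ nonzero entries. The Gaussian operator norm bound, with a union bound over at most $p^{2n}$ supports, gives $\|Xh\|^2\le C\log p\,\|h\|^2$ for all such vectors, with probability tending to one. Hence

$$L(b^k)\ge\frac c{\log p}\ge cq\lambda_*^2,$$

where the last step uses $q\log^2p\le n$. Combining these bounds with the term $q/n$ proves the theorem. □
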